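# A Cover-Time Characterization of Sample Complexity for Uniform Verification

Claude

*Autonomous unpublished manuscript*

## Abstract

Drift conditions and similar certificates require an expectation to satisfy an inequality at every point of a state space. Coupon-collector bounds count the points at which such a condition must be checked, but not the Monte Carlo evaluations spent there. We determine the total cost. Let $g$ be a random function on an arbitrary finite metric space, with $\mathbb E(g(x)-g(y))^2\le\rho(x,y)^2$. For every tolerance $\varepsilon$ below a fixed fraction of the smallest distance, estimating $\mathbb Eg$ uniformly with confidence $1-\delta$ takes $\Theta(T_\delta/\varepsilon^2)$ evaluations, with universal constants. Here $T_\delta$ is the least time in which a reversible random walk of unit speed covers the space with probability $1-\delta$. The lower bound holds for all adaptive algorithms. It is attained by a non-adaptive method that evaluates each sample at two points. The result extends to compact doubling spaces, and its Gaussian form holds for every norm and every system of local second-moment constraints. As an application, we obtain matching upper and lower bounds for evaluating contractive drift conditions from a random mapping representation.

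## 1 Introduction

Many guarantees in learning and control rest on an inequality that involves an expectation and must hold on a whole compact space. Checking it by simulation introduces two errors. The space is replaced by finitely many points, and each expectation is replaced by finitely many draws.

The Deep Contractive Drift Calculator (DCDC) of Qu, Blanchet and Glynn (2024) is a representative example. A Markov chain on $[0,1]^d$ is driven by independent copies of a random map $f$, with local Lipschitz constant $Df(x)$. Its convergence is certified by

$$KV(x):=\mathbb E\big[Df(x)\,V(f(x))\big]\le V(x)-U(x)\qquad\text{for all }x .$$

DCDC checks this to tolerance $\varepsilon$ by evaluating $N=O(1/(\delta\varepsilon^2))$ maps at each of $M$ random points. Lyu (2025) showed that $M=O(\tilde C\ln(2\tilde C/\delta))$ points suffice, where $\tilde C\asymp\varepsilon^{-d}$ is the number of grid cells, and asked for the minimum number of samples that makes such a check reliable. The scheme still uses $MN$ evaluations. Qu et al. left lower bounds in the random mapping model to future work.

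We ask for the least total number of evaluations, over all algorithms and on any space. The answer is again a covering time, but the covering is done by a random walk:

$$\text{optimal number of evaluations}\;\asymp\;\varepsilon^{-2}\times\text{cover time of the best unit-speed reversible walk}.$$

When all distances are equal, the best walk jumps uniformly, and its cover time is the coupon-collector quantity $\tilde C\ln(\tilde C/\delta)$. In general the answer cannot be recovered from cell counts, even from the counts at all scales.

The paper makes three contributions.

- We prove this characterization for every finite metric space, with universal constants and the correct dependence on $\delta$ (Theorem 1). We then transfer it to compact doubling spaces.
- We determine the cost of estimating a mean vector in any norm under any system of local second-moment constraints (Theorem 2). The main step constructs a single noise covariance that is hard for all sampling strategies at once.
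- We derive sharp bounds for DCDC. Under its original moment assumption, order $\varepsilon^{-d-2}$ evaluations are unavoidable. Under a mean-square Lipschitz assumption and for $d\ge3$, the optimal total cost, including Monte Carlo noise, is $\Theta(\tilde C\ln(\tilde C/\delta))$.

Section 2 reviews earlier work and Section 3 states the results. Section 4 works out examples. Sections 5 and 6 discuss scope and open questions. All proofs are in the appendices.

## 2 Related Work

The closest line of work is parametric integration. Heinrich and Sindambiwe (1999) analyzed a multilevel method for smooth integrands on cubes and proved lower bounds; see also Daun and Heinrich (2014) and Heinrich (2023). The polynomial saving from evaluating one sample at neighboring points comes from that literature, and it also underlies multilevel path simulation (Giles, 2008). These results concern particular smoothness classes and hierarchies. Schaden and Ullmann (2020) optimize over linear unbiased estimators when the covariance is known. To our knowledge, no earlier result determines the minimax cost on a general metric space.

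Estimation from noisy differences on a graph is known to be governed by effective resistances (Barooah and Hespanha, 2007), and optimizing these is a convex design problem (Ghosh, Boyd and Saberi, 2008). Ding, Lee and Peres (2012) related cover times to the Gaussian free field. We use their theorem and their Ray–Knight argument.

Our upper bound applies Catoni's (2012) estimator along a generic chain, following an idea of Bartl and Mendelson (2025). Our lower bound uses the classical fact that Gaussian posteriors remain Gaussian under adaptive linear measurements (Traub, Wasilkowski and Woźniakowski, 1988). We combine it with a duality argument whose convexity comes from the B-theorem (Cordero-Erausquin, Fradelizi and Maurey, 2004).

## 3 Preliminaries and Main Results

### 3.1 Sampling Model and Core Assumptions

Throughout, $0<\delta\le1/16$. The constants $c,C$, and those hidden in $\asymp$, are universal unless a subscript indicates otherwise.

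Let $(\mathcal X,\rho)$ be a compact metric space with at least two points and a base point $o$. The setting is as follows.

1. A random function $g$ on $\mathcal X$ is *admissible* if $g(o)=0$ and $\mathbb E(g(x)-g(y))^2\le\rho(x,y)^2$ for all $x,y$. Its mean is $m=\mathbb Eg$.
2. An algorithm knows $(\mathcal X,\rho)$ and has access to independent copies $g_1,g_2,\dots$ of $g$. A *query* $(i,x)$ returns $g_i(x)$.
3. Queries may be randomized and adaptive. A copy may be revisited at any number of points.

The condition $g(o)=0$ is a normalization. Otherwise one works with $g-g(o)$ and estimates one further scalar mean.

Let $n^*(\mathcal X,\varepsilon,\delta)$ be the least $n$ for which some algorithm with at most $n$ queries outputs $\hat m$ such that

$$\mathbb P\Big(\sup_x|\hat m(x)-m(x)|\le\varepsilon\Big)\ge1-\delta\qquad\text{for every admissible }g .$$

Such an estimate checks all inequalities $m\le b$ simultaneously. This includes functions $b$ chosen after seeing the data, as the drift is in DCDC.

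Now let $Y$ be a finite metric space, with $\tilde C\ge2$ points and smallest distance $\rho_{\min}$. A *unit-speed walk* is an irreducible reversible continuous-time Markov chain on $Y$ whose jump rates satisfy

$$\sum_{y\ne x} q(x,y)\,\rho(x,y)^2\le1\qquad\text{for every }x .$$

Simple random walk with jump rate one on a graph is an example. Let $\tau_{\rm cov}$ be the time by which all points have been visited, and put

$$T_\delta(Y)=\inf\Big\{t:\ \text{some unit-speed walk has }\max_x\mathbb P_x(\tau_{\rm cov}>t)\le\delta\Big\}.$$

### 3.2 Main Theorems and Corollaries

**Theorem 1 (Sample Complexity Is a Cover Time).** *For every finite metric space $Y$ and every $0<\varepsilon\le\rho_{\min}/24$,*

$$c\,\frac{T_\delta(Y)}{\varepsilon^2}\le n^*(Y,\varepsilon,\delta)\le C\,\frac{T_\delta(Y)}{\varepsilon^2}.$$

*The upper bound is attained by a non-adaptive algorithm that evaluates each copy of $g$ at no more than two points.*

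The range includes $\varepsilon\asymp\rho_{\min}$, which is the case that arises from discretization.

Theorem 1 rests on a more general statement. Let $I$ be a finite set. Let $\mathcal S\subset\mathbb R^I$ be a finite spanning family of *stencils*, each with at most $p$ nonzero entries. Call a random vector $g\in\mathbb R^I$ admissible if $\mathbb E\langle s,g\rangle^2\le1$ for all $s\in\mathcal S$. A query returns one coordinate of one copy.

The metric setting is the case $I=Y\setminus\{o\}$, $p=2$, with one stencil $(e_x-e_y)/\rho(x,y)$ for each unordered pair and $e_o=0$. Bounds on higher-order or mixed differences also fit this form.

For $w\in[0,\infty)^{\mathcal S}$, write

$$|w|=\sum_s w_s,\qquad L_w=\sum_s w_s\,ss^{\mathsf T}.$$

We call $w$ a *design* if $L_w$ is invertible, and then let $\eta^w\sim\mathcal N(0,L_w^{-1})$. Given a norm on $\mathbb R^I$, set

$$W_\delta=\inf\big\{|w|:\ w\text{ is a design and }\mathbb P(\|\eta^w\|>1)\le\delta\big\}.$$

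**Theorem 2 (Arbitrary Norms and Second-Moment Constraints).** *Suppose that $|\langle s,u\rangle|\le1$ whenever $s\in\mathcal S$ and $\|u\|\le12\varepsilon$. Let $n^*$ be the least number of queries that achieves $\mathbb P(\|\hat m-m\|\le\varepsilon)\ge1-\delta$ for every admissible $g$. Then*

$$\frac{W_\delta}{504\,\varepsilon^2}\le n^*\le Cp\,\frac{W_\delta}{\varepsilon^2}.$$

*The upper bound is attained non-adaptively, with one stencil evaluated per copy. The lower bound holds already for the admissible family $\mathcal N(m,\Sigma)$, $\|m\|\le6\varepsilon$, with one fixed covariance $\Sigma$ that is known to the algorithm.*

On symmetric graphs no optimization over walks is needed.

**Corollary 3 (Simple Random Walk).** *Let $Y$ be a connected edge-transitive graph with its path metric. Let $t_{\rm cov}$ and $t_{\rm hit}$ be the largest expected cover and hitting times of simple random walk. Then*

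$$T_\delta(Y)\asymp t_{\rm cov}+t_{\rm hit}\ln(1/\delta).$$

The complete graph gives $T_\delta\asymp\tilde C\ln(\tilde C/\delta)$.

An *$r$-net* of $\mathcal X$ is a set that contains $o$, has pairwise distances at least $r$, and comes within $r$ of every point.

**Corollary 4 (Continuous Spaces).** *Suppose that every ball of $\mathcal X$ is covered by $D$ balls of half its radius. There is a constant $B=B(D)$ such that*

$$c_D\,T_\delta(Y')\le\varepsilon^2\,n^*(\mathcal X,\varepsilon,\delta)\le C\,T_\delta(Y)$$

*for every $B\varepsilon$-net $Y'$ and every $(\varepsilon/2)$-net $Y$, each with at least two points.*

In the high-confidence regime $\delta\le1/\tilde C$, checking one inequality is as costly as checking all of them.

**Proposition 5 (A Single Inequality).** *In the setting of Theorem 1, deciding between $\max m\le0$ and $\max m\ge\varepsilon$ with error probability at most $\delta$ requires at least*

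$$c\,\frac{\ln(1/\delta)}{\ln(\tilde C/\delta)}\cdot\frac{T_\delta(Y)}{\varepsilon^2}$$

*queries.*

## 4 Case Studies

The following examples are analytic. Their proofs are in Appendix D.

### 4.1 Sample Complexity on the Unit Cube

**Corollary 6.** *For $\mathcal X=[0,1]^d$ with the Euclidean metric and $\varepsilon\le c_d$,*

$$n^*(\mathcal X,\varepsilon,\delta)\asymp_d R_d(\varepsilon,\delta):=\begin{cases}\varepsilon^{-2}\ln\frac1\delta,&d=1,\\[2pt] \varepsilon^{-2}\ln\frac1\varepsilon\,\ln\frac1{\varepsilon\delta},&d=2,\\[2pt] \varepsilon^{-d}\ln\frac1{\varepsilon\delta},&d\ge3.\end{cases}$$

For $d\ge3$, the number of sample points in Lyu's bound is therefore enough, up to a constant, to pay for the whole noisy computation.

### 4.2 Application in the DCDC Framework

Here $f$ is a random Lipschitz self-map of $[0,1]^d$, and $Df(x)$ is the limit of its Lipschitz constants on balls shrinking to $x$. The function $V$ is known. A query $(i,x)$ returns both $f_i(x)$ and $Df_i(x)$. Put $g(x)=Df(x)V(f(x))$.

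**Corollary 7.** *Let $\varepsilon\le c_d$.*

*(a) Consider the laws of $f$ with $\mathbb Eg(0)^2\le1$ and $\mathbb E(g(x)-g(y))^2\le|x-y|^2$. Then $C_dR_d(\varepsilon,\delta)$ queries suffice to estimate $KV$ uniformly within $\varepsilon$ with confidence $1-\delta$. For $V\equiv1$, at least $c_dR_d(\varepsilon,\delta)$ queries are necessary.*

*(b) Let $V\equiv1$, and assume only $\mathbb E[\operatorname{Lip}(f)^2+\operatorname{Lip}(Df)]\le3$. Then $C_d\,\varepsilon^{-d-2}\ln\frac1{\varepsilon\delta}$ queries suffice. At least $c_d\,\varepsilon^{-d-2}\ln\frac1\delta$ are necessary, even to decide between $\sup KV\le\frac12$ and $\sup KV\ge\frac12+\varepsilon$.*

The assumption in (b) is a quantitative form of the moment condition in Theorem 5 of Qu et al. For (a), note that

$$\operatorname{Lip}(g)\le\operatorname{Lip}(V)\operatorname{Lip}(f)^2+\sup|V|\operatorname{Lip}(Df).$$

So (a) applies, after rescaling, whenever $V$ is bounded and Lipschitz and $\mathbb E[\operatorname{Lip}(f)^4+\operatorname{Lip}(Df)^2]<\infty$. For $d\ge2$, this stronger moment condition saves a factor $\varepsilon^{-2}$, up to logarithms.

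### 4.3 Cell Counts Do Not Determine the Cost

Let $Y_{\rm grid}$ be the grid of mesh $2^{-k}$ in the unit square. Let $Y_{\rm tree}$ be the set of leaves of the 4-ary tree of depth $k$, where two leaves are at distance $2^{-j}$ if their last common ancestor has depth $j$. At every radius $r\le1$, both spaces have covering number of order $\min(r^{-2},4^k)$.

**Proposition 8.** *For $k\ge2$ and $\delta=4^{-k}$, we have $T_\delta(Y_{\rm grid})\asymp k^2$ and $T_\delta(Y_{\rm tree})\ge ck^3$.*

## 5 Broader Impact

The results indicate how to spend a simulation budget: reuse each random draw on a pair of points, and choose the pairs by a design adapted to the geometry. The guarantee requires a valid second-moment bound. Corollary 7(b) shows that rare, steep samples can hide a violation when that bound fails, so it should be justified before a certificate is relied on.

## 6 Conclusion and Future Work

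Uniform Monte Carlo verification costs $\varepsilon^{-2}$ times an optimal cover time. In the worst case, neither adaptivity nor evaluating a sample at many points improves this by more than a constant factor.

We count evaluations only, and do not bound the arithmetic needed to find the design. Our class is defined by mean-square increments, and we do not know whether almost surely Lipschitz samples are easier on some spaces. We also do not know how to remove the doubling assumption from Corollary 4.

## A Appendix: Proof of Theorem 2

### A.1 Gaussian Preliminaries

We use three published results.

**(F1)** (Anderson, 1955.) The measure of a symmetric convex set under a centered Gaussian law does not increase when the set is translated. It also does not increase when the covariance increases in the semidefinite order.

**(F2)** (Cordero-Erausquin, Fradelizi and Maurey, 2004.) Let $\gamma$ be standard Gaussian measure, $F$ a symmetric convex set and $\Delta$ a diagonal matrix. Then $t\mapsto\gamma(e^{t\Delta}F)$ is log-concave.

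**(F3)** (Majorizing measures; Talagrand, 2014.) Let $(X_a)_{a\in A}$ be a finite centered Gaussian process. There are sets $A_j\subset A$ with $|A_j|\le2^{2^j}$ and maps $\pi_j:A\to A_j$, equal to the identity for large $j$, such that for every $a$,

$$\sum_{j\ge0}2^{j/2}\|X_a-X_{\pi_ja}\|_{L^2}\le C\,\mathbb E\max_{b\in A}X_b .$$

For a design $w$, write $|a|_w^2=a^{\mathsf T}L_w^{-1}a$. With $\|\cdot\|_*$ the dual norm, put

$$\Lambda_w=\mathbb E\|\eta^w\|,\qquad \sigma_w=\max_{\|a\|_*\le1}|a|_w,\qquad Q(w)=\Lambda_w^2+\sigma_w^2\ln(1/\delta).$$

Gaussian concentration gives

$$\mathbb P\big(\|\eta^w\|\ge\Lambda_w+\sigma_w\sqrt{2u}\big)\le e^{-u}.\tag{1}$$

Conversely, suppose that $\mathbb P(\|\eta^w\|>b)\le\delta$. The tail of a single linear functional gives $b\ge c\,\sigma_w\sqrt{\ln(1/\delta)}$. Also, $b$ is at least the median of $\|\eta^w\|$, which is within $C\sigma_w$ of $\Lambda_w$. So the $(1-\delta)$-quantile of $\|\eta^w\|^2$ is comparable to $Q(w)$. Since $\eta^{tw}$ has the law of $\eta^w/\sqrt t$,

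$$W_\delta\asymp\inf_w|w|\,Q(w).\tag{2}$$

Next let $w$ be feasible for $W_\delta$. By the hypothesis on $\varepsilon$, we have $|\langle s,\eta^w\rangle|\le1/(12\varepsilon)$ with probability at least $15/16$. Hence $\mathbb E\langle s,\eta^w\rangle^2\le(12\varepsilon)^{-2}$. Since $\sum_sw_s\,\mathbb E\langle s,\eta^w\rangle^2=|I|\ge1$, we obtain

$$W_\delta\ge144\,\varepsilon^2.\tag{3}$$

### A.2 The Upper Bound

Fix a feasible design with $|w|\le2W_\delta$. Then $Q(w)\le C$. For $i=1,\dots,n$, independently draw a stencil $s_i$ from the distribution $w/|w|$, and observe $\langle s_i,g_i\rangle$. This takes at most $pn$ queries. For $a\in\mathbb R^I$ set

$$Z_i(a)=|w|\,\langle s_i,L_w^{-1}a\rangle\,\langle s_i,g_i\rangle .$$

The definition of $L_w$ and admissibility give

$$\mathbb EZ_i(a)=\langle a,m\rangle,\qquad \mathbb EZ_i(a)^2\le|w|\,|a|_w^2 .$$

Let $\psi(t)=\operatorname{sign}(t)\ln(1+|t|+t^2/2)$, so that $e^{\pm\psi(t)}\le1\pm t+t^2/2$. For i.i.d. variables $Z_i$ with mean $\mu$ and second moment at most $v$,

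$$\mathbb E\exp\Big(\pm\sum_i\psi(\lambda Z_i)\Big)\le\exp\big(\pm n\lambda\mu+n\lambda^2v/2\big).$$

Taking $\lambda=\sqrt{2u/(nv)}$ and applying Markov's inequality yields

$$\mathbb P\Big(\Big|\frac1{n\lambda}\sum_i\psi(\lambda Z_i)-\mu\Big|>\sqrt{\frac{2uv}n}\Big)\le2e^{-u}\qquad\text{for every }u>0.\tag{4}$$

Choose a finite subset $A$ of the dual unit ball with $\|x\|\le2\max_{a\in A}\langle a,x\rangle$ for all $x$. Apply (F3) to $X_a=\langle a,\eta^w\rangle$. Choose $j_0$ with $\ln(1/\delta)\le2^{j_0}<2\ln(1/\delta)$, and decompose

$$a=\pi_{j_0}a+\sum_{j>j_0}(\pi_ja-\pi_{j-1}a).$$

At most $2^{2^{j+1}}$ distinct vectors occur at level $j$. For each nonzero one, estimate its inner product with $m$ by (4), with $u=2^{j+2}$. The total failure probability is at most $\sum_{j\ge j_0}2e^{-2^{j+1}}\le\delta$.

Outside the failure event, summing along the decomposition gives estimates $\hat\mu(a)$ with

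$$|\hat\mu(a)-\langle a,m\rangle|\le C\sqrt{\frac{|w|}n}\,\big(2^{j_0/2}\sigma_w+\Lambda_w\big)\le C\sqrt{\frac{W_\delta}n}\qquad\text{for all }a\in A.$$

This is at most $\varepsilon/4$ for $n=\lceil C'W_\delta/\varepsilon^2\rceil$, and (3) absorbs the rounding.

Output any $\hat m$ with $|\langle a,\hat m\rangle-\hat\mu(a)|\le\varepsilon/4$ for all $a\in A$, or zero if there is none. Outside the failure event, $m$ itself qualifies, so $\|\hat m-m\|\le\varepsilon$.

### A.3 A Least Favorable Covariance

For a positive definite matrix $J$, let $\phi(J)$ be the mass that $\mathcal N(0,J^{-1})$ gives to the unit ball $F$ of the norm. Put

$$\mathcal J=\{J\succ0:\ \phi(J)\ge1-\delta\}.$$

**Lemma 9.** *For every norm, $\mathcal J$ is convex and is closed under adding positive semidefinite matrices.*

*Proof.* The second claim is (F1). For the first, let $J_0,J_1\in\mathcal J$. By simultaneous diagonalization, $J_0=P^{\mathsf T}P$ and $J_1=P^{\mathsf T}e^{2\Delta}P$, with $P$ invertible and $\Delta$ diagonal. Put $J_t=P^{\mathsf T}e^{2t\Delta}P$ for $0\le t\le1$. By (F2),

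$$\phi(J_t)=\gamma(e^{t\Delta}PF)\ge\phi(J_0)^{1-t}\phi(J_1)^t\ge1-\delta .$$

The arithmetic–geometric mean inequality gives $(1-t)J_0+tJ_1\succeq J_t$. Now apply (F1). ∎

**Lemma 10.** *There is $\Sigma\succ0$ such that $s^{\mathsf T}\Sigma s\le3/4$ for all $s\in\mathcal S$, and*

$$\operatorname{tr}(\Sigma J)\ge W_\delta/4\qquad\text{for all }J\in\mathcal J .$$

*Proof.* The convex set $\mathcal L=\{L_w:w\ge0,\ |w|\le W_\delta/2\}$ is disjoint from $\mathcal J$, by the definition of $W_\delta$ and (3). By Lemma 9 the two sets can be separated. That is, some nonzero symmetric matrix $\Gamma$ satisfies

$$\sup_{L\in\mathcal L}\operatorname{tr}(\Gamma L)\le\inf_{J\in\mathcal J}\operatorname{tr}(\Gamma J).$$

If $J\in\mathcal J$, then $J+tvv^{\mathsf T}\in\mathcal J$ for all $t>0$ and all $v$. This forces $\Gamma\succeq0$. Because $\mathcal S$ spans $\mathbb R^I$, we may normalize $\Gamma$ so that $\max_ss^{\mathsf T}\Gamma s=1$. The left side above then equals $W_\delta/2$. Take $\Sigma$ to be $\Gamma/2$ plus a sufficiently small positive multiple of the identity. ∎

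If $g\sim\mathcal N(m,\Sigma)$ and $\|m\|\le6\varepsilon$, then $\mathbb E\langle s,g\rangle^2\le\frac14+\frac34$. So all these laws are admissible.

### A.4 The Lower Bound

Suppose that an algorithm with at most $n$ queries succeeds on this Gaussian family.

**Step 1: each query is a measurement of price one.** Consider an auxiliary experiment with unknown $m\in\mathbb R^I$. A *measurement* chooses a vector $a$, pays the price $a^{\mathsf T}\Sigma a$, and observes $\langle a,m\rangle+\xi$, where $\xi$ is a fresh standard normal variable.

We may assume that no query is repeated. Suppose that the algorithm queries coordinate $x$ of copy $i$, having already seen the coordinates in a set $S$ of that copy. Choose coefficients $b_y$ so that

$$v=e_x-\sum_{y\in S}b_ye_y$$

is $\Sigma$-orthogonal to every $e_y$ with $y\in S$. Given the past, the answer is equivalent to $\langle v,g_i\rangle$, whose conditional law is $\mathcal N(\langle v,m\rangle,v^{\mathsf T}\Sigma v)$. Hence the measurement $a=v/\sqrt{v^{\mathsf T}\Sigma v}$ simulates the query exactly, at price one.

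**Step 2: removing the restriction on $m$.** Suppose that we know a center $z$ with $\|m-z\|\le6\cdot2^j\varepsilon$. Put $m'=2^{-j}(m-z)$, so that $\|m'\|\le6\varepsilon$. To measure $m'$ with the vector $a$, measure $m$ with $2^{-j}a$ and subtract a known number. We can therefore run the algorithm on $m'$ at total price at most $4^{-j}n$.

Run it independently $r=4(j+2)$ times. Since $4\delta\le\sqrt\delta$, the probability that at least half of the runs fail is at most

$$2^r\delta^{r/2}\le\delta^{j+2}.$$

Select an output that lies within $2\varepsilon$ of more than half of the outputs, or any output if there is none. If more than half of the runs succeed, the selected output is within $3\varepsilon$ of $m'$. This gives a new center within $3\cdot2^j\varepsilon=6\cdot2^{j-1}\varepsilon$ of $m$.

Start from $z=0$ and apply this for $j=k,k-1,\dots,0$. The total price is always at most

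$$n\sum_{j\ge0}4(j+2)4^{-j}<13n .$$

Whenever $\|m\|\le6\cdot2^k\varepsilon$, the final estimate $\tilde m$ satisfies $\|\tilde m-m\|\le3\varepsilon$, except with probability at most $\sum_j\delta^{j+2}\le\delta/15$. Neither bound depends on $k$.

**Step 3: a wide Gaussian prior.** Give $m$ independent $\mathcal N(0,R^2)$ coordinates, with $R$ so large that $\operatorname{tr}(\Sigma)/R^2\le n$. Choose $k$ so that $\mathbb P(\|m\|>6\cdot2^k\varepsilon)\le\delta/2$. Then

$$\mathbb P(\|\tilde m-m\|\le3\varepsilon)>1-\delta .$$

Condition on the full record of the procedure, including its internal randomness. Each measurement vector $a_t$ is a function of the earlier record. Hence the posterior law of $m$ is Gaussian with precision matrix

$$J=R^{-2}\,\mathrm{Id}+\sum_ta_ta_t^{\mathsf T},\qquad\text{and}\qquad\operatorname{tr}(\Sigma J)\le14n .$$

By (F1), the conditional probability of success is at most $\phi(9\varepsilon^2J)$. So $9\varepsilon^2J\in\mathcal J$ for some record. Lemma 10 gives $126\,\varepsilon^2n\ge W_\delta/4$, which proves Theorem 2. ∎

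## B Appendix: Proof of Theorem 1

Use the metric stencils and the supremum norm. The hypothesis of Theorem 2 holds when $\varepsilon\le\rho_{\min}/24$. By (2), it remains to prove

$$T_\delta(Y)\asymp\inf_w|w|\,Q(w).\tag{5}$$

A design defines a connected electrical network with conductances $c_{xy}=w_{xy}/\rho(x,y)^2$. Its energy is $\mathcal E(u)=\sum_{\{x,y\}}c_{xy}(u_x-u_y)^2$. The vector $\eta=\eta^w$ is the Gaussian free field of this network, pinned at $\eta_o=0$. In particular,

$$\mathbb E\eta_x^2=\max_{u\ne0,\ u_o=0}\frac{u_x^2}{\mathcal E(u)}.\tag{6}$$

The field pinned at another point $z$ is $\eta-\eta_z$. Write $c_x=\sum_yc_{xy}$ and $\mathcal C=\sum_xc_x$. We use two further published results.

**(F4)** (Ding, Lee and Peres, 2012, Theorem 1.9, with the majorizing measures theorem.) The largest expected cover time of the discrete-time walk with transition probabilities $c_{xy}/c_x$ is comparable to $\mathcal C\,(\mathbb E\max_x\eta_x)^2$. Since $\eta_o=0$, this is comparable to $\mathcal C\Lambda_w^2$.

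**(F5)** (Eisenbaum et al., 2000; see Ding, Lee and Peres, Theorem 1.14.) Let $\mu_x>0$, and run the chain with rates $c_{xy}/\mu_x$ from $z$. Define its local time at $x$ as the time spent there divided by $\mu_x$. Stop when the local time at $z$ reaches $r$, and let $\ell_x$ be the local times at that moment. If $\zeta$ is an independent free field pinned at $z$, then

$$\big(\ell_x+\tfrac12\zeta_x^2\big)_x\ \overset{\rm law}=\ \big(\tfrac12(\zeta_x+\sqrt{2r})^2\big)_x .$$

The cited statement has $\mu_x=c_x$. The law of $(\ell_x)$ does not depend on $\mu$, because each visit to $x$ contributes an exponential local time of mean $1/c_x$.

**From a design to a walk.** Given $w$, put $\mu_x=\sum_yw_{xy}$ and $q(x,y)=c_{xy}/\mu_x$. This is a unit-speed walk, and $\sum_x\mu_x=2|w|$.

By (1), there is $b\le C\sqrt{Q(w)}$ such that $\mathbb P(\|\zeta\|_\infty\ge b)\le\delta/2$ for every pinning point $z$. Apply (F5) with $\sqrt{2r}=2b$. With probability at least $1-\delta/2$, all coordinates on the right lie in $(b^2/2,\,9b^2/2)$. The same is therefore true on the left. Intersecting with the event $\|\zeta\|_\infty<b$ shows that, with probability at least $1-\delta$,

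$$0<\ell_x<9b^2/2\qquad\text{for all }x .$$

On this event the walk has covered $Y$ by time $\sum_x\mu_x\ell_x\le9b^2|w|$. Thus $T_\delta\le C|w|Q(w)$.

**From a walk to a design.** Take a unit-speed walk with stationary law $\pi$ and $\max_x\mathbb P_x(\tau_{\rm cov}>t)\le\delta$. Put $c_{xy}=\pi_xq(x,y)$. The corresponding design has $|w|\le1/2$. We show that $Q(w)\le Ct$.

By the Markov property, $\mathbb E_x\tau_{\rm cov}\le2t$ for every $x$. So the time needed to cover $Y$ and then return to the start has mean at most $4t$. Let $\nu$ be the number of jumps in this cycle. By the occupation identity for cycles (Aldous and Fill, 2002, Proposition 2.3), the expected number of visits to $y$ is $(c_y/\mathcal C)\,\mathbb E\nu$. Each visit has mean duration $\pi_y/c_y$, so the cycle has mean duration $\mathbb E\nu/\mathcal C$. Hence $\mathbb E\nu\le4t\,\mathcal C$, and (F4) gives $\Lambda_w^2\le Ct$.

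Now kill the walk at a point $y$. Its transition matrix at time $t$ has row sums at most $\delta$, so its spectral radius is at most $\delta$. The variational formula for the smallest Dirichlet eigenvalue then gives

$$\|u-u_y\|_{L^2(\pi)}^2\le\frac{t}{\ln(1/\delta)}\,\mathcal E(u)\qquad\text{for all }u\text{ and }y .$$

Apply this with $y=x$ and with $y=o$. The triangle inequality yields $(u_x-u_o)^2\le4t\,\mathcal E(u)/\ln(1/\delta)$. By (6), $\sigma_w^2\ln(1/\delta)\le4t$. This proves (5) and Theorem 1. ∎

## C Appendix: Proofs of Corollaries 3 and 4 and Proposition 5

**Proof of Corollary 3.** Let $w$ be feasible for $W_\delta$ in the supremum norm. The oscillation $\operatorname{osc}u=\max u-\min u$ is a norm on functions vanishing at $o$, and

$$\mathbb P(\operatorname{osc}\eta^w>2)\le\delta.\tag{7}$$

Spread the mass $w_{xy}$ of each pair evenly over the edges of a shortest path from $x$ to $y$. This preserves $|w|$ and, by Cauchy–Schwarz, increases $L_w$. So (7) still holds.

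The law of the oscillation does not depend on the pinning point. Hence every image of the new design under a graph automorphism satisfies (7). By Lemma 9, so does their average, which is constant on the edge set $E$.

Since $\|u\|_\infty\le\operatorname{osc}u$, the design $\mathbf 1_E$ is optimal in (2) up to a constant. For this design, (F4) gives $|E|\Lambda^2\asymp t_{\rm cov}$. The commute-time identity gives $|E|\sigma^2\asymp t_{\rm hit}$. Now apply (5). ∎

**Proof of Corollary 4.** For the upper bound, estimate $m$ on $Y$ within $\varepsilon/48$ by Theorem 1. Extend the estimate using a nearest net point. This suffices because $m$ is 1-Lipschitz.

For the lower bound, let $Y'$ be an $r$-net. For $y\in Y'$ define

$$\chi_y(x)=\big(\rho(x,Y')+r/2-\rho(x,y)\big)_+,\qquad \varphi_y=\chi_y\Big/\sum_{y'}\chi_{y'} .$$

The denominator is at least $r/2$, and $\chi_y$ vanishes outside $B(y,3r/2)$. By doubling, at most $C_D$ of these functions are nonzero on any ball of radius $r$. Each $\varphi_y$ is $(C_D/r)$-Lipschitz, and $\varphi_y(y)=1$.

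For an admissible $g$ on $Y'$, set $\bar g=\sum_y\varphi_y\,g(y)$. We bound its increments in two cases.

- If $\rho(x,x')>r$, then $\bar g(x)-\bar g(x')$ is an average of increments of $g$ over distances at most $4\rho(x,x')$.
- If $\rho(x,x')\le r$, let $y_0$ be a net point nearest to $x$. Then
$$\bar g(x)-\bar g(x')=\sum_y\big(\varphi_y(x)-\varphi_y(x')\big)\big(g(y)-g(y_0)\big).$$
At most $C_D$ terms are nonzero, and each has $\rho(y,y_0)\le4r$.

So there is $\kappa=\kappa(D)\ge1$ such that $\bar g/\kappa$ is admissible on $\mathcal X$ and each of its values costs at most $\kappa$ queries to $g$. Therefore

$$n^*(Y',\kappa\varepsilon,\delta)\le\kappa\,n^*(\mathcal X,\varepsilon,\delta).$$

Take $B=24\kappa$ and apply Theorem 1. ∎

We next use the Bretagnolle–Huber inequality in the following form. If a test between $P_0$ and $P_1$ has both error probabilities at most $\delta$, then

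$$\mathrm{KL}(P_0\|P_1)\ge\ln\frac1{4\delta}\ge\frac12\ln\frac1\delta.\tag{8}$$

**Proof of Proposition 5.** Take $\Sigma$ from Lemma 10, and simulate an $n$-query test as in Step 1 of Appendix A.4. Let $\bar J=\mathbb E\sum_ta_ta_t^{\mathsf T}$ under $m=0$. Add a small multiple of the identity to obtain $J\succ\bar J$ with $\operatorname{tr}(\Sigma J)\le2n$.

Let $v=(J^{-1})_{xx}$ be the largest diagonal entry of $J^{-1}$, and put $m=\varepsilon J^{-1}e_x/v$. Then $m(x)=\|m\|_\infty=\varepsilon$. The divergence from the record under mean $0$ to the record under mean $m$ is

$$\tfrac12m^{\mathsf T}\bar Jm\le\frac{\varepsilon^2}{2v}.$$

By (8), $v\le\varepsilon^2/\ln(1/\delta)$. A union bound over coordinates shows that $2v\ln(\tilde C/\delta)\,J\in\mathcal J$. Lemma 10 gives $4nv\ln(\tilde C/\delta)\ge W_\delta/4$, and $W_\delta\asymp T_\delta$ completes the proof. ∎

## D Appendix: Proofs for the Case Studies

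**Proof of Corollary 6.** Up to constants depending on $d$, we may use the maximum metric. The grid $Y_k=\{0,1/k,\dots,1\}^d$ is then a $(1/k)$-net.

Suppose that $\Phi:Y\to Y'$ is onto and $L$-Lipschitz. If $g$ is admissible on $Y'$ with base point $\Phi(o)$, then $(g\circ\Phi)/L$ is admissible on $Y$. Theorem 1, with a sufficiently small tolerance, gives $T_\delta(Y')\le CL^2\,T_\delta(Y)$.

Apply this to the wrapping map $Y_k\to\mathbb Z_k^d$ and to the folding map $\mathbb Z_{2k}^d\to Y_k$, where the tori carry their path metrics. We get

$$c_d\,T_\delta(\mathbb Z_k^d)\le k^2\,T_\delta(Y_k)\le C_d\,T_\delta(\mathbb Z_{2k}^d).\tag{9}$$

The tori are edge-transitive. Their hitting and cover times have the following orders (Levin and Peres, 2017, Chapters 10 and 11).

| | $d=1$ | $d=2$ | $d\ge3$ |
|---|---|---|---|
| $t_{\rm hit}$ | $k^2$ | $k^2\ln k$ | $k^d$ |
| $t_{\rm cov}$ | $k^2$ | $k^2\ln^2k$ | $k^d\ln k$ |

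Corollaries 3 and 4, with $k\asymp_d1/\varepsilon$, finish the proof. ∎

To pass from random functions to random maps, we prescribe the local Lipschitz constant.

**Lemma 11.** *Fix $0<a<b$ and $r>0$. To each continuous $G:[0,1]^d\to[a,b]$ one can assign a self-map $f$ of the cube with $Df=G$ and $\operatorname{Lip}(f)=\max G$, in such a way that $f(x)$ depends only on the restriction of $G$ to $B(x,r)$.*

*Proof.* Fix a finite subset $Z$ of the cube that comes within $h=\min(1/b,\,ar/(2b))$ of every point. Let $u(x)$ be the infimum of $\int G\,ds$ over paths in the cube from $x$ to $Z$. Put $f=(u,0,\dots,0)$.

We have $0\le u\le bh\le1$. A path that leaves $B(x,r)$ costs at least $ar\ge2bh$, which proves locality. Integrating along segments gives $Df\le G$ and $\operatorname{Lip}(f)\le\max G$.

For $x'\notin Z$ and small $t$, every path from $x'$ to $Z$ crosses the sphere of radius $t$ about $x'$. Hence

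$$u(x')\ge t\min_{B(x',t)}G+\min_{|z-x'|=t}u(z).$$

Such points $x'$ are dense and $G$ is continuous, so $Df\ge G$ everywhere. ∎

**Proof of Corollary 7(a).** For the upper bound, apply Corollary 6 to $g-g(0)$, and estimate $\mathbb Eg(0)$ by (4).

For the lower bound, use the maximum metric and the notation $\varphi_y,\kappa$ from the proof of Corollary 4. Put $k=\lfloor1/(192\kappa\varepsilon)\rfloor$. Let $h\sim\mathcal N(m,\Sigma)$ range over the Gaussian family of Theorem 2 on $Y_k$, at tolerance $8\kappa\varepsilon$. Define

$$G=\frac12+\frac1{4\kappa}\sum_y\varphi_y\sin h(y).$$

The field $\sin h$ is admissible. So $G$ is 1-Lipschitz in mean square, and it takes values in $[\frac14,\frac34]$. Lemma 11, with $r=1/k$, gives a random map in the stated class with $Df=G$. Each query to this map can be answered with $C_d$ queries to $h$.

For $V\equiv1$ and $y\in Y_k\setminus\{o\}$,

$$KV(y)=\frac12+\frac1{4\kappa}\,e^{-\Sigma_{yy}/2}\sin m(y).$$

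Here $\Sigma_{yy}\le1$ is known and $|m(y)|\le1/2$. An estimate of $KV$ within $\varepsilon$ therefore yields an estimate of $m$ within $8\kappa\varepsilon$. By Theorem 2, (2), (5) and (9), this requires $c_dR_d(\varepsilon,\delta)$ queries. ∎

**Proof of Corollary 7(b).** The function $KV$ is 3-Lipschitz, and $\mathbb E\,Df(x)^2\le3$. Apply (4) at each point of a grid of mesh $c_d\varepsilon$ and take a union bound. This gives the upper bound.

For the lower bound, choose $M\ge c_d\varepsilon^{-d}$ points $x_j$ at mutual distances at least $5\varepsilon$. Under $P_0$, let $G\equiv1/2$. Under $P_j$, let each copy independently equal

$$G(x)=\frac12+\frac1\varepsilon\Big(1-\frac{|x-x_j|}\varepsilon\Big)_+$$

with probability $\varepsilon^2$, and $G\equiv1/2$ otherwise. Apply Lemma 11 with $r=\varepsilon$ and common values of $a$ and $b$.

In every case $\mathbb E\operatorname{Lip}(f)^2\le2$ and $\mathbb E\operatorname{Lip}(Df)\le1$. Under $P_j$ we have $KV(x_j)=\frac12+\varepsilon$.

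Let $n_j$ be the number of queries within $2\varepsilon$ of $x_j$. Only these queries can distinguish $P_j$ from $P_0$. So the laws of the records satisfy

$$\mathrm{KL}(P_0\|P_j)\le-\ln(1-\varepsilon^2)\,\mathbb E_0n_j\le2\varepsilon^2\,\mathbb E_0n_j .$$

By (8), $\mathbb E_0n_j\ge\ln(1/\delta)/(4\varepsilon^2)$. The $M$ neighborhoods are disjoint, and summing over $j$ proves the claim. ∎

**Proof of Proposition 8.** The estimate for the grid follows from (9) and Corollary 3.

For the tree, take the Haar basis, orthonormal for the uniform law on the leaves. Its level $H_j$ has three mean-zero functions for each vertex of depth $j$, and $\sum_{h\in H_j}h(x)^2=3\cdot4^j$. For a leaf $x$, define

$$u^x=\sum_{j=0}^{k-1}4^{-j}\sum_{h\in H_j}h(x)\,h .$$

This function has mean zero and $u^x(x)=3k$. So its oscillation is at least $3k$.

If $\rho(y,z)=2^{-i}$, then all Haar functions of level below $i$ agree at $y$ and $z$. Averaging over a uniform leaf $x$ gives

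$$\mathbb E_x\big(u^x(y)-u^x(z)\big)^2=\sum_{j\ge i}16^{-j}\sum_{h\in H_j}\big(h(y)-h(z)\big)^2\le12\sum_{j\ge i}4^{-j}\le16\,\rho(y,z)^2 .$$

Hence, for every design $w$, some leaf $x$ has $\mathcal E(u^x)\le16|w|$. Applying (6) to $u^x-u^x(o)$ gives $|w|\sigma_w^2\ge ck^2$. By (5),

$$T_\delta(Y_{\rm tree})\ge ck^2\ln(1/\delta)\ge ck^3 .\qquad∎$$
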